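# Volume-based Data Valuation with Optimal Robustness to Noisy Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

A marketplace that pays for diverse data should not pay for copies. Xu, Wu, Foo and Low value a dataset by its volume, without validation, and propose a robust volume with bounded distortion and bounded inflation under exact copying. They leave open both noisy copying and the best trade-off between diversity representation and robustness. We observe that, under arbitrarily small noise, the worst-case inflation of their measure in dimension $d$ is at least $2^{d^2/2}$. We propose a *packed volume* that equals the volume on every well-conditioned dataset of at most $n=md$ points at mutual distance at least $\omega$. It grows by a factor of at most $e^{\Lambda\varepsilon}$ when any dataset is copied any number of times with adversarial noise of any magnitude $\varepsilon$. We prove a lower bound for all valuations that matches $\Lambda$, including its constant, up to an additive conditioning term independent of $\omega$. The bounds match in this sense for every permitted distortion. Without distortion, the main term is $\Theta(d\min\{d,\log m\}/\omega)$, and it is exactly $d\log m/(\omega\sqrt{2-2/m})$ for $m\le d+1$. A semidefinite relaxation attains this value in polynomial time. For all other $m$ and $d$, the main term is attained in polynomial time within any fixed relative error.

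## 1 Introduction

Data marketplaces and collaborative learning need a rule for deciding what each contribution is worth [1, 21]. Many rules use the performance of a trained model on a validation set [9, 13], which the participants must first obtain and agree upon. The work of Xu et al. [22] avoids this step by valuing a data matrix $\mathbf X$ through its volume $\sqrt{\det(\mathbf X^\top\mathbf X)}$.

Since copying rows increases the volume without bound, Xu et al. introduce a *robust volume* (RV) that merges the points in each cube of a grid. Their main guarantee has two parts [22, Propositions 5 and 6]: RV approximately preserves ratios of volumes, and exact copying inflates it by a bounded factor. However, a dishonest provider can also perturb the copies. For this case, they report a preliminary experiment and leave two tasks for future work: handling such replication, and optimizing the trade-off between diversity representation and robustness.

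We address both tasks for noise of bounded norm. The trade-off turns out to be governed by a packing problem. If a valuation counts well-separated points in full, then a provider can gradually spread the copies of one point until they are well separated. The value must rise along the way, at a rate determined by how many separated points fit in a small ball. This gives a lower bound for every valuation.

To match the bound, we weight each row by how many separated points could be obtained by moving its copies a distance $\rho$, and we discount the weighted volume exponentially in $\rho$. The main difficulty is to make this efficient. A relaxation of the packing problem must retain the sharp Euclidean constant, and noise of magnitude $\varepsilon$ must increase its radius by no more than $\varepsilon$. We give a semidefinite relaxation with both properties.

This paper contributes by:

- Proving a lower bound on the inflation of every valuation with a given distortion, at every noise level (Sec. 3);
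- Designing the *packed volume* (PV), which matches this bound up to a conditioning term, together with polynomial-time versions of it (Theorem 1 in Sec. 4);
- Deriving a stronger guarantee for well-separated data and a guarantee for Shapley payments (Sec. 5).

## 2 Problem Setting and Notations

A dataset is a matrix $\mathbf X\in\mathbb R^{N\times d}$ with any number $N\ge1$ of rows $\mathbf x_1^\top,\dots,\mathbf x_N^\top$. Its volume is $\mathrm{Vol}(\mathbf X):=\sqrt{\det(\mathbf X^\top\mathbf X)}$. A *valuation* $\nu$ maps datasets to $[0,\infty)$. Vector norms are Euclidean, logarithms are natural, and $t_+:=\max\{t,0\}$. For a weight vector $\mathbf w$, we write $\mathbf W:=\mathrm{diag}(\mathbf w)$.

Fix a resolution $\omega>0$, a conditioning level $\sigma>0$, and a size bound $n=md$ with an integer $m\ge2$. Let
$$\kappa:=\sqrt d/\sigma .$$

**Definition 1 (Clean Data and Distortion).** *A dataset is* regular *if $N\le n$ and $\mathbf X^\top\mathbf X\succeq N\sigma^2\mathbf I$. It is* separated *if $\|\mathbf x_i-\mathbf x_j\|\ge\omega$ for all $i\ne j$, and* clean *if it is both. The* distortion *of a valuation that is positive on clean datasets is*
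$$\delta_\nu:=\sup_{\mathbf X,\mathbf Y\text{ clean}}\frac{\nu(\mathbf X)/\nu(\mathbf Y)}{\mathrm{Vol}(\mathbf X)/\mathrm{Vol}(\mathbf Y)} .$$

This is the ratio used in [22, Proposition 5]. Some restriction on the datasets is unavoidable, because $k$-fold copying multiplies the volume by $k^{d/2}$. The proof in [22] assumes informally that the data does not resemble replicated data, and separation makes such an assumption precise. Regularity quantifies the full-rank assumption of [22]; whitened features have $\sigma=1$.

**Definition 2 (Robustness to Noisy Replication).** *A dataset $\mathbf X'$ is an* $\varepsilon$-replica *of $\mathbf X$ if there is a* parent map *$\pi$ with $\|\mathbf x'_i-\mathbf x_{\pi(i)}\|\le\varepsilon$ for every row $i$ of $\mathbf X'$. Let $\gamma_\nu(\varepsilon)$ be the largest $\gamma\in[0,1]$ such that $\gamma\,\nu(\mathbf X')\le\nu(\mathbf X)$ for all $\mathbf X$ and all its $\varepsilon$-replicas. The* inflation rate *is*
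$$\Lambda_\nu:=\inf\{\Lambda\ge0:\ \gamma_\nu(\varepsilon)\ge e^{-\Lambda\varepsilon}\text{ for all }\varepsilon\ge0\}.$$

Here, neither dataset needs to be clean, and the number of copies is unlimited. Exact copying is the case $\varepsilon=0$. A finite rate implies $\gamma_\nu(0)=1$, so appending exact copies leaves the value unchanged. It also implies monotonicity, since a set of rows of $\mathbf X$ is a $0$-replica of $\mathbf X$. For a monotonic valuation, requiring the provider to keep the original rows would not change $\gamma_\nu$.

## 3 Smaller Distortion Entails Larger Inflation

Fix a permitted distortion $D$ with $1\le D<m^{d/2}$. Let $r_k$ be the smallest radius of a closed ball in $\mathbb R^d$ containing $k$ points at mutual distance at least $1$. Note that $r_k\ge1/2$ for $k\ge2$. Define
$$\lambda^*:=\max_{2\le k\le m}\frac{d\log k-2\log D}{2\omega r_k},\qquad \bar\lambda:=\frac{d\log m-2\log D}{\omega\sqrt{2-2/m}} .\tag{1}$$
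The next two results are proven in Appendix A.1.

**Proposition 1 (Distortion vs. Robustness).** *If $\delta_\nu\le D$, then for every $\varepsilon>0$ and $2\le k\le m$,*
$$\gamma_\nu(\varepsilon)^{\lceil\omega r_k/\varepsilon\rceil}\le D\,k^{-d/2}.$$
*In particular, $\Lambda_\nu\ge\lambda^*$. If $D=1$ and $\omega\le\sigma\sqrt{2d}$, then also $\Lambda_\nu\ge\kappa$.*

The bound holds at each noise level separately, so it persists as $\varepsilon\to0$. It also applies to the expectation of a randomized valuation. Although $r_k$ is not known in general, we can evaluate $\lambda^*$ sharply whenever $m$ is subexponential in $d$.

**Proposition 2 (Size of $\lambda^*$).** *We have*
$$\big(1-2\sqrt{(\log m)/d}\,\big)\,\bar\lambda\le\lambda^*\le\bar\lambda,$$
*and $\lambda^*=\bar\lambda$ if $m\le d+1$. For $D=1$ and all $m,d$,*
$$\tfrac16\,d\min\{d,\log m\}\le\omega\lambda^*\le d\min\{d,\log m\}.$$

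## 4 Robustifying Volume against Noisy Replication

We first explain why a grid does not give a finite inflation rate. We then construct a valuation that matches Proposition 1.

### 4.1 First Attempt via Discretized Cubes

Let $\Psi$ be the set of non-empty cubes of a fixed grid, let cube $i$ contain $N_i$ rows, and let $\widetilde{\mathbf X}$ have the cube means as its rows. The measure of [22] is
$$\mathrm{RV}(\mathbf X):=\mathrm{Vol}(\widetilde{\mathbf X})\prod_{i\in\Psi}\sum_{q=0}^{N_i}\alpha^q,$$
where $\alpha\in[0,1]$ is either fixed or set to $1/(\beta|\Psi|)$ for a constant $\beta$. Its stated guarantees are robustness $(1-\alpha)^{|\Psi|}$ under exact copying and distortion $e^{1/\beta}$, the latter under assumptions that are checked empirically. Exact copies alone can also be handled by deduplication [22, Proposition 7]. Noise changes the situation (see proof in Appendix A.2):

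**Lemma 1 (Inflation of RV from Noise).** *For every cube width and every $\varepsilon>0$, $\gamma_{\mathrm{RV}}(\varepsilon)\le2^{-d^2/2}$. This holds even for clean data whose original rows are kept. Hence $\Lambda_{\mathrm{RV}}=\infty$.*

The reason is that copies of a point near a grid vertex can occupy $2^d$ cubes.

### 4.2 Packed Volume (PV)-Based Data Valuation

We replace the cubes with weights on the rows. Intuitively, $\mathbf w$ is feasible at radius $\rho$ if replacing each row $i$ with $w_i$ points within distance $\rho$ can produce a separated dataset. We need only two consequences of this picture.

**Definition 3 (Weight System).** *A* weight system *assigns to each dataset $\mathbf X$ and each $\rho\ge0$ a compact convex set $\mathcal W_\rho(\mathbf X)\subseteq\{\mathbf w\in\mathbb R^N_{\ge0}:\sum_iw_i\le n\}$ such that:*

- *(W1) $\mathcal W_0(\mathbf X)$ contains the indicator vector of every separated set of at most $n$ rows.*
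- *(W2) If $\mathbf X'$ is an $\varepsilon$-replica of $\mathbf X$ with parent map $\pi$ and $\mathbf w'\in\mathcal W_\rho(\mathbf X')$, then the vector with entries $w_j:=\sum_{i:\pi(i)=j}w'_i$ lies in $\mathcal W_{\rho+\varepsilon}(\mathbf X)$.*

*Its* capacity *is $p(\rho):=\min\{m,\sup w_i\}$, where the supremum is over all $\mathbf X$, all $\mathbf w\in\mathcal W_\rho(\mathbf X)$, and all $i$.*

Taking $\mathbf X'=\mathbf X$ in (W2) shows that $\mathcal W_\rho(\mathbf X)$ grows with $\rho$.

Noise can also inflate the volume by enlarging a tiny eigenvalue of the Gram matrix. To prevent this, we continue the logarithm linearly below a threshold $c>0$:
$$f_c(t):=\begin{cases}\log t,&t\ge c,\\ \log c+t/c-1,&t<c.\end{cases}$$
For a symmetric matrix $\mathbf A$, $\operatorname{tr}f_c(\mathbf A)$ is the sum of $f_c$ over its eigenvalues.

**Definition 4 (Packed Volume).** *Given a weight system and $\lambda>0$, let $c_\rho(\mathbf X):=\sigma^2\max_{\mathbf w\in\mathcal W_\rho(\mathbf X)}\sum_iw_i$ and*
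$$V_\rho(\mathbf X):=\max_{\mathbf w\in\mathcal W_\rho(\mathbf X)}\exp\Big(\tfrac12\operatorname{tr}f_{c_\rho(\mathbf X)}(\mathbf X^\top\mathbf W\mathbf X)\Big),\qquad \mathrm{PV}(\mathbf X):=\sup_{\rho\ge0}e^{-\lambda\rho}\,V_\rho(\mathbf X).\tag{2}$$

Since $\sigma^2\le c_\rho(\mathbf X)\le n\sigma^2$ and the weights are bounded, PV is positive and finite. Its definition does not involve the noise level. The following guarantees hold for every weight system (see proofs in Appendix A.2).

**Proposition 3 (Robustness of PV).** *$\Lambda_{\mathrm{PV}}\le\lambda+\kappa$.*

**Proposition 4 (Bounded Distortion of PV).** *Let $\mathbf X$ be regular, and let $\phi_i$ count the rows at distance less than $\omega$ from row $i$, including itself. Let $H(\varepsilon):=\sup_{\rho\ge0}e^{-\lambda\rho}p(\rho+\varepsilon)^{d/2}$. Then, for every $\varepsilon$-replica $\mathbf X'$ of $\mathbf X$,*
$$\mathrm{PV}(\mathbf X)\ge\det\Big(\sum_i\phi_i^{-1}\mathbf x_i\mathbf x_i^\top\Big)^{1/2},\qquad \mathrm{PV}(\mathbf X')\le e^{\kappa\varepsilon}H(\varepsilon)\,\mathrm{Vol}(\mathbf X).$$
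*In particular, $\mathrm{Vol}\le\mathrm{PV}\le H(0)\,\mathrm{Vol}$ on clean datasets.*

The first inequality also protects honest data that is not separated: each row is discounted at most by its number of close neighbors.

### 4.3 Optimal Weight Systems

It remains to achieve $H(0)\le D$ with $\lambda$ as small as possible. We give two systems (see proofs in Appendix A.3).

**Limiting the weight in balls.** Let $\eta\in[0,1/4]$, and let $\Gamma\subseteq\mathbb R^d$ contain a point within distance $\eta\omega$ of every point of $\mathbb R^d$. For $\eta=0$, this means $\Gamma=\mathbb R^d$. Put $g(r):=(De^{\lambda(r-\eta\omega)_+})^{2/d}$. The *ball system* consists of all $\mathbf w\ge0$ with $\sum_iw_i\le n$ and
$$\sum_{i:\|\mathbf x_i-\mathbf z\|\le r}w_i\le g(r+\rho)\quad\text{for all }\mathbf z\in\Gamma\text{ and }r\ge0\text{ with }g(r+\rho)<m.\tag{3}$$

**Proposition 5 (Ball System).** *If $\lambda\ge\lambda^*/(1-2\eta)$, then (3) defines a weight system with $H(0)\le D$.*

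This attains $\lambda^*$, but it involves exponentially many balls in high dimensions.

**Limiting the weight on pairs.** Let $a_{ij}:=(\omega-\|\mathbf x_i-\mathbf x_j\|)_+$. The *semidefinite system* consists of all $\mathbf w\ge0$ for which there are symmetric, entrywise non-negative $N\times N$ matrices $\mathbf Q,\mathbf E$ such that $\mathbf B:=\mathbf W+\mathbf Q$ satisfies
$$\mathbf B\succeq\mathbf w\mathbf w^\top,\qquad\mathbf B\succeq\mathbf E,\qquad\mathbf 1^\top\mathbf B\mathbf 1\le n^2,\qquad a_{ij}^2Q_{ij}\le2\rho^2E_{ij}\ \text{ for all }i,j.\tag{4}$$

To interpret (4), suppose that a separated set has $w_i$ points of the form $\mathbf x_i+\rho\mathbf u$ with $\|\mathbf u\|\le1$. Then $B_{ij}$ counts the ordered pairs with parents $i,j$, and $Q_{ij}$ counts those whose two points are distinct. The entry $E_{ij}$ sums $1-\langle\mathbf u,\mathbf u'\rangle$ over the pairs, so $\mathbf B-\mathbf E$ is a Gram matrix. This expresses that many displacements cannot all point away from one another.

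**Proposition 6 (Semidefinite System).** *The constraints (4) define a weight system. With $\rho_m:=\omega\sqrt{(1-1/m)/2}$, it satisfies, for $0\le\varepsilon\le\rho_m$,*
$$H(\varepsilon)\le\max\big\{(1-2\varepsilon^2/\omega^2)^{-d/2},\ m^{d/2}e^{-\lambda(\rho_m-\varepsilon)}\big\}.\tag{5}$$
*In particular, $\lambda=\bar\lambda$ gives $H(0)\le D$.*

We can now state the main result (see proof in Appendix A.4). To *evaluate* a valuation means to compute it within a factor $e^{\pm\xi}$, given $\xi\in(0,1)$ and rational $\mathbf X,\omega,\sigma,D$.

**Theorem 1 (Optimal Trade-off).** *Let $d\ge1$, $m\ge2$, $\omega,\sigma>0$, and $1\le D<m^{d/2}$. Then*
$$\lambda^*\ \le\ \inf\{\Lambda_\nu:\delta_\nu\le D\}\ \le\ \lambda^*+\kappa .$$
*Moreover, each of the following is achieved by a packed volume satisfying $\mathrm{Vol}\le\mathrm{PV}\le D\,\mathrm{Vol}$ on all clean datasets:*

1. *Rate at most $\lambda^*+\kappa$.*
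2. *Rate at most $\bar\lambda+\kappa$, with evaluation in time polynomial in the input length, $\log n$, and $1/\xi$. Here, $\bar\lambda=\lambda^*$ if $m\le d+1$, and $\bar\lambda=(1+o(1))\lambda^*$ if $\log m=o(d)$.*
3. *For any fixed $\eta\in(0,1/4]$, rate at most $\lambda^*/(1-2\eta)+\kappa$, with evaluation in time polynomial in the input length, $n$, and $1/\xi$. The data-independent number $\lambda^*$ is taken as a given parameter.*

For $D=1$, Proposition 2 gives
$$\frac{\kappa}{\lambda^*}\le\frac{6\,\omega}{\sigma\sqrt d\,\min\{d,\log m\}}.$$
So, the bounds agree asymptotically whenever the resolution $\omega$ is small relative to the data scale $\sigma\sqrt d$. For example, if $d=100$, $n=10^4$, and $\omega=\sigma=D=1$, then every valuation has rate at least $327$, while the semidefinite PV has rate below $338$.

## 5 Consequences and Discussion

With $D=1$, PV equals the volume on clean data. Hence, the connections between volume and learning performance in [22, Sec. 3] apply to PV on such data without change. Two further consequences are proven in Appendix A.5.

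### 5.1 Inflation of Clean Data

The rate $\lambda^*$ describes the worst case over all datasets. Doubling the discount $\bar\lambda$ gives a much smaller inflation when the original data is clean.

**Proposition 7 (Inflation of Clean Data).** *Let $D=1$ and use the semidefinite system with $\lambda=2\bar\lambda$. Then $\mathrm{PV}=\mathrm{Vol}$ on clean data. If $\mathbf X$ is clean and $\mathbf X'$ is an $\varepsilon$-replica of it with $\varepsilon\le\omega/4$, then*
$$\mathrm{PV}(\mathbf X')\le e^{\kappa\varepsilon}(1-2\varepsilon^2/\omega^2)^{-d/2}\,\mathrm{PV}(\mathbf X).$$

This bound does not depend on $n$. For $d=8$, $\sigma=1$, $\omega=0.1$, and $\varepsilon=0.005$, it limits the gain to $3.5\%$. In the same setting, the worst-case inflation of RV is at least $2^{32}$ by Lemma 1.

### 5.2 Packed Volume Shapley Value

Following [22], we can pay the providers their Shapley values. A coalition is worth the PV of its pooled data, and the empty coalition is worth $0$.

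**Proposition 8 (Robustness of Payments).** *All payments are non-negative, and none changes if a provider appends exact copies of its own rows. A provider who submits an $\varepsilon$-replica of its data gains at most $(e^{(\lambda+\kappa)\varepsilon}-1)\,\mathrm{PV}(\mathbf X_{\rm all})$, where $\mathbf X_{\rm all}$ pools all the original datasets.*

## 6 Related Work

The closest work is [22], whose notions of distortion and robustness we extend. We are not aware of an earlier guarantee against adversarial noisy replication for a valuation that preserves the volume. The work of [5] studies valuations given by traces of matrix functions, with a focus on submodularity. The works of [1, 11] make the payment rule robust to replication. The work of [6] handles near-duplicates and false names by clustering, with bounds that depend on the stability of the clusters. These payment rules are complementary to ours, since we do not treat false names.

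Outside data valuation, the work of [4] constructs weightings that resist approximate clones. Maximum diversity is Gromov–Hausdorff continuous [17], and log-magnitude is Lipschitz on finite spaces with non-negative weightings [12]. Both proofs move weights to nearby points, as we do in (W2). These measures are not required to agree with the volume.

Our construction uses several classical ideas. Maximizing a weighted Gram determinant is D-optimal design [14], which has been studied with separation constraints [3]. The discount in (2) follows McShane's Lipschitz extension [16], and (3) is a growth condition in the style of Frostman [8]. At $\rho=0$, (4) is the non-negative theta-body relaxation of independent sets [10, 15, 20] with a size constraint. Its capacity bound is a fractional form of Rankin's simplex bound [19]. What we add is the family (4) over all radii with the exact transport property (W2), and the resulting matching bounds for volume.

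## 7 Conclusion and Future Work

We have determined the trade-off between distortion of the volume and robustness to noisy replication, up to the additive term $\kappa$. The packed volume attains it, and polynomial-time versions attain its main term exactly or within any fixed relative error. Our results are theoretical: we have not run experiments, and (4) uses $N\times N$ matrices, so faster algorithms would be useful. The exact way in which $\lambda^*$ and $\kappa$ combine also remains open.

## References

[1] A. Agarwal, M. Dahleh, and T. Sarkar. A marketplace for data: An algorithmic solution. In *Proc. EC*, 2019.

[2] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[3] E. Benková, R. Harman, and W. G. Müller. Privacy sets for constrained space-filling. arXiv:1510.05284, 2015.

[4] D. Berriaud and R. Wattenhofer. Clone-robust weights in metric spaces: Handling redundancy bias for benchmark aggregation. arXiv:2502.03576, 2025.

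[5] J. A. Bilmes, G. Bhatt, and A. M. Das. How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions. arXiv:2605.29448, 2026.

[6] F. A. D. Burnat and B. I. Davidson. Quotient semivalues for false-name-resistant data attribution. arXiv:2605.07663, 2026.

[7] E. Carlen. Trace inequalities and quantum entropy: An introductory course. *Contemp. Math.*, 529, 2010.

[8] O. Frostman. *Potentiel d'équilibre et capacité des ensembles*. PhD thesis, Lund, 1935.

[9] A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. In *Proc. ICML*, 2019.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] D. Han, M. Wooldridge, A. Rogers, O. Ohrimenko, and S. Tschiatschek. Replication robust payoff allocation in submodular cooperative games. *IEEE Trans. Artif. Intell.*, 2023.

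[12] Y. Hiyoshi. Continuity of the magnitude for finite metric spaces with nonnegative weightings. arXiv:2608.30365, 2026.

[13] R. Jia et al. Towards efficient data valuation based on the Shapley value. In *Proc. AISTATS*, 2019.

[14] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

[15] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 25, 1979.

[16] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

[17] M. W. Meckes. Positive definite metric spaces. *Positivity*, 17, 2013.

[18] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 11, 1960.

[19] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 2, 1955.

[20] A. Schrijver. A comparison of the Delsarte and Lovász bounds. *IEEE Trans. Inf. Theory*, 25, 1979.

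[21] R. H. L. Sim, Y. Zhang, M. C. Chan, and B. K. H. Low. Collaborative machine learning with incentive-aware model rewards. In *Proc. ICML*, 2020.

[22] X. Xu, Z. Wu, C. S. Foo, and B. K. H. Low. Validation free and replication robust volume-based data valuation. In *Proc. NeurIPS*, 2021.

## A Proofs and Derivations

### A.1 Smaller Distortion Entails Larger Inflation

***Proof of Proposition 1.*** Choose $\mathbf z_1,\dots,\mathbf z_k$ of norm at most $r_k$ and at mutual distance at least $1$. Let $\mathbf Y:=R\,\mathbf I_d$. For $t\in(0,1]$, let $\mathbf X_t$ have the $kd\le n$ rows
$$R\mathbf e_j+t\omega\mathbf z_l,\qquad 1\le j\le d,\quad 1\le l\le k.$$
As $R\to\infty$, we have $R^{-2}\mathbf X_1^\top\mathbf X_1\to k\mathbf I$, and rows with different $j$ move arbitrarily far apart. So, $\mathbf Y$ and $\mathbf X_1$ are clean for large $R$, and $\mathrm{Vol}(\mathbf X_1)/\mathrm{Vol}(\mathbf Y)\to k^{d/2}$.

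Let $T:=\lceil\omega r_k/\varepsilon\rceil$. Each dataset in the sequence $\mathbf Y,\mathbf X_{1/T},\mathbf X_{2/T},\dots,\mathbf X_1$ is an $\varepsilon$-replica of the preceding one. Therefore,
$$\gamma_\nu(\varepsilon)^T\le\frac{\nu(\mathbf Y)}{\nu(\mathbf X_1)}\le D\,\frac{\mathrm{Vol}(\mathbf Y)}{\mathrm{Vol}(\mathbf X_1)}.$$
Letting $R\to\infty$ proves the first claim. Taking $\varepsilon=\omega r_k$ for each $k$ gives $\Lambda_\nu\ge\lambda^*$.

For the last claim, let $R=\sigma\sqrt d$. Both $R\,\mathbf I_d$ and its $\varepsilon$-replica $(R+\varepsilon)\mathbf I_d$ are clean. As $D=1$, their values have ratio $(1+\varepsilon/R)^d$. Letting $\varepsilon\to0$ gives $\Lambda_\nu\ge d/R=\kappa$. $\square$

***Proof of Proposition 2.*** For points $\mathbf z_l$ as above,
$$k(k-1)\le\sum_{l,l'}\|\mathbf z_l-\mathbf z_{l'}\|^2=2k\sum_l\|\mathbf z_l\|^2-2\Big\|\sum_l\mathbf z_l\Big\|^2\le2k^2r_k^2 .$$
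Thus $r_k\ge s_k:=\sqrt{(1-1/k)/2}$, and a regular simplex gives equality for $k\le d+1$ [19].

The function $\psi(s):=-\frac d2\log(1-2s^2)-\log D$ is convex with $\psi(0)\le0$, so $\psi(s)/s$ is non-decreasing. Also, $\psi(s_k)=\frac d2\log k-\log D$. Every positive term of the maximum in (1) therefore satisfies
$$\frac{\psi(s_k)}{\omega r_k}\le\frac{\psi(s_k)}{\omega s_k}\le\frac{\psi(s_m)}{\omega s_m}=\bar\lambda .$$
The term $k=m$ gives $\lambda^*\ge\bar\lambda s_m/r_m$. Hence $\lambda^*\le\bar\lambda$, with equality if $m\le d+1$.

For the lower bound, we may assume that $m>d+1$ and $t:=2\sqrt{(\log m)/d}<1$. Draw $m$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has inner product above $t$ with probability at most $e^{-dt^2/2}=m^{-2}$. So, some outcome has no such pair, and rescaling it gives $r_m\le(2-2t)^{-1/2}$. Since $1/m\le1/d\le t$, we obtain $s_m/r_m\ge\sqrt{(1-1/m)(1-t)}\ge1-t$.

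Now let $D=1$. From $r_k\ge1/2$, we get $\omega\lambda^*\le d\log m$. Comparing the volumes of balls gives $k\le(1+2r_k)^d\le e^{2dr_k}$, so $\omega\lambda^*\le d^2$. Conversely, unit balls around a maximal $1$-separated subset of a ball of radius $r$ cover that ball. The subset thus has at least $r^d$ points, and
$$r_k\le k^{1/d}.\tag{6}$$
With $k=\min\{m,2^d\}$, this yields $\omega\lambda^*\ge\frac d4\log k\ge\frac16d\min\{d,\log m\}$. $\square$

### A.2 Replication Robustness and Distortion

***Proof of Lemma 1.*** Let $\mathbf X$ have $d$ rows, where $\mathbf x_j$ is a grid vertex nearest to $R\mathbf e_j$. For large $R$, $\mathbf X$ is clean and no cube touches two rows. Append the points $\mathbf x_j+t\mathbf s$ for all $j$ and all $\mathbf s\in\{\pm1\}^d$. For small $t>0$, this is an $\varepsilon$-replica occupying $d2^d$ cubes.

As $t\to0$, the Gram matrix of the cube means tends to $2^d\mathbf X^\top\mathbf X$, so their volume tends to $2^{d^2/2}\mathrm{Vol}(\mathbf X)$. The product in RV equals $(1+\alpha)^{|\Psi|}$ for $\mathbf X$ and is at least $(1+\alpha)^{|\Psi|}$ for the replica. This expression is non-decreasing in $|\Psi|$ under either choice of $\alpha$. $\square$

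We use two standard matrix results.

- *Mirsky's inequality* [18]: matrices of equal size, with singular values $\varsigma_j$ in decreasing order, satisfy $\sum_j(\varsigma_j(\mathbf A)-\varsigma_j(\mathbf A'))^2\le\|\mathbf A-\mathbf A'\|_F^2$.
- *Klein's inequality* [7]: if $f:\mathbb R\to\mathbb R$ is concave and differentiable, then $\operatorname{tr}f$ is concave on symmetric matrices, and $\operatorname{tr}f(\mathbf A)\le\operatorname{tr}f(\mathbf M)+\operatorname{tr}(f'(\mathbf M)(\mathbf A-\mathbf M))$.

The function $f_c$ is concave and differentiable, and $f_c(t)\ge\log t$ for $t>0$. Moreover,
$$c\,\partial_cf_c(t)=(1-t/c)_+\in[0,1]\qquad\text{for }t\ge0.\tag{7}$$

**Lemma 2 (Noise vs. Radius).** *If $\mathbf X'$ is an $\varepsilon$-replica of $\mathbf X$, then $V_\rho(\mathbf X')\le e^{\kappa\varepsilon}V_{\rho+\varepsilon}(\mathbf X)$.*

***Proof.*** Let $\mathbf P$ be the $0/1$ matrix with $P_{ij}=1$ exactly when $\pi(i)=j$. Take $\mathbf w'\in\mathcal W_\rho(\mathbf X')$. By (W2), $\mathbf w:=\mathbf P^\top\mathbf w'\in\mathcal W_{\rho+\varepsilon}(\mathbf X)$. This map preserves total weight, so $c':=c_\rho(\mathbf X')\le c:=c_{\rho+\varepsilon}(\mathbf X)$.

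Put $\mathbf A':=(\mathbf W')^{1/2}\mathbf X'$ and $\mathbf A:=(\mathbf W')^{1/2}\mathbf P\mathbf X$. Since $\mathbf P^\top\mathbf W'\mathbf P=\mathbf W$,
$$\mathbf A^\top\mathbf A=\mathbf X^\top\mathbf W\mathbf X,\qquad\|\mathbf A-\mathbf A'\|_F^2\le\varepsilon^2\sum_iw'_i\le\varepsilon^2c'/\sigma^2 .$$
The map $s\mapsto\frac12f_{c'}(s^2)$ has derivative $\min\{1/s,s/c'\}\le1/\sqrt{c'}$ for $s>0$. Apply it to the $d$ singular values of each matrix, padding with zeros if needed. The Cauchy–Schwarz and Mirsky inequalities give
$$\tfrac12\operatorname{tr}f_{c'}(\mathbf A'^\top\mathbf A')-\tfrac12\operatorname{tr}f_{c'}(\mathbf A^\top\mathbf A)\le\sqrt{d/c'}\,\|\mathbf A-\mathbf A'\|_F\le\kappa\varepsilon .$$
By (7), $f_{c'}\le f_c$ on $[0,\infty)$, so the subtracted term is at most $\log V_{\rho+\varepsilon}(\mathbf X)$. Maximize over $\mathbf w'$. $\square$

***Proof of Proposition 3.*** By Lemma 2, for every $\rho\ge0$,
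$$e^{-\lambda\rho}V_\rho(\mathbf X')\le e^{(\lambda+\kappa)\varepsilon}\,e^{-\lambda(\rho+\varepsilon)}V_{\rho+\varepsilon}(\mathbf X)\le e^{(\lambda+\kappa)\varepsilon}\,\mathrm{PV}(\mathbf X).\qquad\square$$

***Proof of Proposition 4.*** For the lower bound, we use the Caro–Wei argument [2]. Order the rows uniformly at random, and keep a row if it precedes all other rows at distance less than $\omega$ from it. The kept set is separated and contains row $i$ with probability $1/\phi_i$. By (W1) and convexity, $(1/\phi_i)_i\in\mathcal W_0(\mathbf X)$. Now use $f_c\ge\log$.

For the upper bound, by Lemma 2 it suffices to show that $V_\rho(\mathbf X)\le p^{d/2}\mathrm{Vol}(\mathbf X)$ for every $\rho$, where $p:=p(\rho)\ge1$. Let $\mathbf G:=\mathbf X^\top\mathbf X$. The leverage scores $\ell_i:=\mathbf x_i^\top\mathbf G^{-1}\mathbf x_i$ lie in $[0,1]$ and sum to $d\le N$. Every $\mathbf w\in\mathcal W_\rho(\mathbf X)$ satisfies
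$$\sum_iw_i\le pN,\qquad\sum_iw_i\ell_i\le pd.$$
Indeed, if $p<m$, both follow from $w_i\le p$. If $p=m$, both follow from $\sum_iw_i\le md$.

The first inequality and regularity give $p\mathbf G\succeq c\mathbf I$ for $c:=c_\rho(\mathbf X)$. So, $f_c$ and its derivative agree with those of the logarithm on the spectrum of $p\mathbf G$. Klein's inequality at $\mathbf M=p\mathbf G$ yields
$$\operatorname{tr}f_c(\mathbf X^\top\mathbf W\mathbf X)\le\log\det(p\mathbf G)+\frac1p\sum_iw_i\ell_i-d\le\log\det(p\mathbf G).\qquad\square$$

### A.3 Optimal Weight Systems

***Proof of Proposition 5.*** The sets are bounded intersections of closed half-spaces, so they are compact and convex. For $2\le k\le m$, the bound $r_k\ge1/2$ gives
$$\lambda(\omega r_k-\eta\omega)\ge\lambda(1-2\eta)\,\omega r_k\ge\lambda^*\omega r_k\ge\tfrac d2\log k-\log D.$$
Therefore,
$$g(\omega r_k)\ge k.\tag{8}$$
Note also that $g\ge1$ and $g$ is non-decreasing. Hence, if $g(r)<m$, a ball of radius $r$ contains fewer than $m$ points of a separated set, and their number is at most $g(r)$. This proves (W1).

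For (W2), suppose that $g(r+\rho+\varepsilon)<m$. Every row of $\mathbf X'$ whose parent is within $r$ of $\mathbf z$ is itself within $r+\varepsilon$ of $\mathbf z$. By (3) for $\mathbf X'$, these rows have total weight at most $g(r+\varepsilon+\rho)$, as required.

Finally, every row is within $\eta\omega$ of some $\mathbf z\in\Gamma$. So, either $g(\eta\omega+\rho)\ge m$, or all weights are at most $g(\eta\omega+\rho)$. In both cases, $p(\rho)\le(De^{\lambda\rho})^{2/d}$, which gives $H(0)\le D$. $\square$

***Proof of Proposition 6.*** By the Schur complement, $\mathbf B\succeq\mathbf w\mathbf w^\top$ is a linear matrix inequality. All entries are non-negative, and both $(\sum_iw_i)^2$ and $\mathbf 1^\top\mathbf E\mathbf 1$ are at most $\mathbf 1^\top\mathbf B\mathbf 1\le n^2$. Thus, the feasible triples $(\mathbf w,\mathbf Q,\mathbf E)$ form a compact convex set, and $\sum_iw_i\le n$.

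*Property (W1).* For the indicator $\mathbf w$ of a separated set of at most $n$ rows, take $\mathbf Q=\mathbf w\mathbf w^\top-\mathbf W$ and $\mathbf E=\mathbf 0$. Then $\mathbf B=\mathbf w\mathbf w^\top$, and $a_{ij}=0$ whenever $Q_{ij}\ne0$.

*Property (W2).* Let $(\mathbf w',\mathbf Q',\mathbf E')$ satisfy (4) for $\mathbf X'$ at radius $\rho$, with corresponding $\mathbf B'$ and $a'_{ij}$. We first find a symmetric, entrywise non-negative $\widetilde{\mathbf E}\preceq\mathbf B'$ with
$$a_{\pi(i)\pi(j)}^2\,Q'_{ij}\le2(\rho+\varepsilon)^2\widetilde E_{ij}\quad\text{for all }i,j.\tag{9}$$
If $\varepsilon=0$, take $\widetilde{\mathbf E}=\mathbf E'$. Otherwise, define
$$\mathbf u_i:=\frac{\mathbf x'_i-\mathbf x_{\pi(i)}}{\varepsilon},\qquad F_{ij}:=B'_{ij}\big(1-\langle\mathbf u_i,\mathbf u_j\rangle\big),\qquad\widetilde{\mathbf E}:=\frac{\rho\mathbf E'+\varepsilon\mathbf F}{\rho+\varepsilon}.$$
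Since $\|\mathbf u_i\|\le1$, the entries of $\mathbf F$ are non-negative. The matrix $\mathbf B'-\mathbf F$ is the entrywise product of $\mathbf B'\succeq0$ and a Gram matrix, so it is positive semidefinite by the Schur product theorem. Hence, $\widetilde{\mathbf E}$ is entrywise non-negative and $\widetilde{\mathbf E}\preceq\mathbf B'$.

The triangle inequality gives $a_{\pi(i)\pi(j)}\le a'_{ij}+\varepsilon\|\mathbf u_i-\mathbf u_j\|$. Also, $Q'_{ij}\|\mathbf u_i-\mathbf u_j\|^2\le2F_{ij}$, because $Q'_{ij}\le B'_{ij}$ and $\|\mathbf u_i-\mathbf u_j\|^2\le2-2\langle\mathbf u_i,\mathbf u_j\rangle$. By concavity of the square root,
$$a_{\pi(i)\pi(j)}\sqrt{Q'_{ij}}\le\rho\sqrt{2E'_{ij}}+\varepsilon\sqrt{2F_{ij}}\le(\rho+\varepsilon)\sqrt{2\widetilde E_{ij}},$$
which is (9).

Next, we merge rows with the same parent. With $\mathbf P$ as in Lemma 2, put
$$\mathbf w:=\mathbf P^\top\mathbf w',\qquad\mathbf Q:=\mathbf P^\top\mathbf Q'\mathbf P,\qquad\mathbf E:=\mathbf P^\top\widetilde{\mathbf E}\mathbf P.$$
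Then $\mathbf B=\mathbf P^\top\mathbf B'\mathbf P$. Congruence preserves the two semidefinite constraints, and $\mathbf P\mathbf 1=\mathbf 1$ preserves the size constraint. Summing (9) over all pairs with given parents proves the last constraint of (4) at radius $\rho+\varepsilon$.

*Capacity.* Since $a_{ii}=\omega$, the diagonal constraints give
$$\omega^2(B_{ii}-w_i)\le2\rho^2E_{ii}\le2\rho^2B_{ii}.$$
Together with $w_i^2\le B_{ii}$, this yields $w_i\le(1-2\rho^2/\omega^2)^{-1}$ for $\rho\le\rho_m$. This bound equals $m$ at $\rho_m$. So, for all $\rho$,
$$p(\rho)\le\bar p(\rho):=\big(1-2\min\{\rho,\rho_m\}^2/\omega^2\big)^{-1}.$$
The function $\rho\mapsto\frac d2\log\bar p(\rho+\varepsilon)-\lambda\rho$ is convex on $[0,\rho_m-\varepsilon]$ and decreasing afterwards. Its maximum is thus at $0$ or $\rho_m-\varepsilon$, which proves (5). Finally, $m^{d/2}e^{-\bar\lambda\rho_m}=D$. $\square$

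### A.4 Optimal Trade-off

**Lemma 3 (Evaluation of PV).** *The semidefinite PV with $\lambda=\bar\lambda$ can be evaluated in time polynomial in the input length, $\log n$, and $1/\xi$. For $\eta\in(0,1/4]$ and a suitable $\Gamma$, the ball PV with given $\lambda=\lambda^*/(1-2\eta)$ can be evaluated in time polynomial in these quantities and $m(9/\eta)^d$.*

***Proof.*** It suffices to approximate $\log\mathrm{PV}$ within $O(\xi)$ and then rescale $\xi$.

*Discretizing the radius.* Both systems are constant for $\rho\ge\bar\rho$. For (4), take $\bar\rho=\omega$, since the choice $\mathbf E=\mathbf B$ then satisfies the constraints on $\mathbf E$. For (3), take $\bar\rho=\eta\omega+d\log m/(2\lambda)$, after which no ball constraint remains. In both cases, $\lambda\bar\rho\le d\log m$, because $\omega\lambda^*\le\omega\bar\lambda\le d\log m$.

By (7) and the growth of the feasible sets, $V_\rho$ is non-decreasing in $\rho$. Choose a rational $h\in[\xi/(2\lambda),\xi/\lambda]$. Restricting (2) to $\rho=h,2h,\dots$, up to a multiple beyond $\bar\rho$, loses a factor of at most $e^\xi$. This leaves $O(\xi^{-1}d\log m)$ radii.

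*Solving at one radius.* First, approximate $c_\rho$ within relative error $O(\xi/d)$ by maximizing a linear function. By (7), this changes $\log V_\rho$ by $O(\xi)$. Then maximize $\operatorname{tr}f_c(\mathbf X^\top\mathbf W\mathbf X)$, which is concave in $\mathbf w$ and has partial derivatives in $[0,\|\mathbf x_i\|^2/c]$.

The ellipsoid method maximizes such a function to prescribed additive accuracy in polynomial time, given an approximate membership test and explicit inner and outer balls for the convex feasible set [10, Sec. 4.3]. Outer balls are immediate from the size constraints. We check the other two requirements.

*Semidefinite system.* We optimize over the triples $(\mathbf w,\mathbf Q,\mathbf E)$, for which (4) can be tested to any accuracy. With $\theta:=1/(4N)$, take
$$\mathbf w=\theta\mathbf 1,\qquad\mathbf E=\theta^2\mathbf 1\mathbf 1^\top,\qquad\mathbf Q=\min\{1,\rho^2/\omega^2\}\,\mathbf E.$$
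All entries are positive. Also, $\mathbf B-\mathbf w\mathbf w^\top=\mathbf B-\mathbf E\succeq\frac34\theta\mathbf I$ and $\mathbf 1^\top\mathbf B\mathbf 1\le5/16$. The last constraints of (4) have slack at least $\rho^2\theta^2$. As $\rho\ge h$, this gives an inner ball whose radius has polynomial encoding length.

*Ball system.* The feasible set contains $[0,1/N]^N$, since $g\ge1$. Take $\Gamma=b\mathbb Z^d$ with rational $b\in[\eta\omega/\sqrt d,\,2\eta\omega/\sqrt d]$. Its covering radius is at most $\eta\omega$.

By (6) and (8), only centers within $\omega m^{1/d}$ of a row matter. The lattice cells of these centers lie within $2\omega m^{1/d}$ of that row. Since the unit ball has volume at most $(2\pi e/d)^{d/2}$, there are at most $m(9/\eta)^d$ such centers per row. They can be listed by a search along lattice edges from the nearest lattice point. For each center, it suffices to impose (3) at its $N$ distances to the rows.

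Finally, the condition $g(r+\rho)<m$ says that $r+\rho$ is below a fixed threshold. We compare these to accuracy $h$ and drop the constraint in undecided cases. The resulting set lies between $\mathcal W_\rho$ and $\mathcal W_{\rho+h}$. Its value therefore lies between $V_\rho$ and $V_{\rho+h}$, which changes the result by at most another factor $e^\xi$. $\square$

***Proof of Theorem 1.*** The lower bound is Proposition 1. By Propositions 3 and 4, any weight system with $H(0)\le D$ gives rate at most $\lambda+\kappa$ and $\mathrm{Vol}\le\mathrm{PV}\le D\,\mathrm{Vol}$ on clean data. The latter implies $\delta_{\mathrm{PV}}\le D$.

Part 1 follows from Proposition 5 with $\eta=0$. Part 2 follows from Propositions 2 and 6 and Lemma 3.

For Part 3, if $\log m\le\eta^2d$, then $\bar\lambda\le\lambda^*/(1-2\eta)$ by Proposition 2, and Part 2 applies. Otherwise, $(9/\eta)^d\le m^{\eta^{-2}\log(9/\eta)}$ is polynomial in $n$, and we use Proposition 5 and Lemma 3. $\square$

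### A.5 Consequences

***Proof of Proposition 7.*** We have $\varepsilon\le\omega/4\le\rho_m/2$, so $\lambda(\rho_m-\varepsilon)\ge\bar\lambda\rho_m=\frac d2\log m$. The second term in (5) is therefore at most $1$. Both claims follow from Proposition 4. $\square$

***Proof of Proposition 8.*** A provider's Shapley value is a convex combination of its marginal contributions, which are non-negative by monotonicity. Appending exact copies changes no coalition's value.

Now suppose that one provider submits an $\varepsilon$-replica. Coalitions without this provider are unaffected. The pooled data of any other coalition $\mathcal C$ becomes an $\varepsilon$-replica of its original data $\mathbf X_{\mathcal C}$. By Proposition 3, each marginal contribution of the provider rises by at most $(e^{(\lambda+\kappa)\varepsilon}-1)\,\mathrm{PV}(\mathbf X_{\mathcal C})$. Monotonicity gives $\mathrm{PV}(\mathbf X_{\mathcal C})\le\mathrm{PV}(\mathbf X_{\rm all})$. $\square$
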